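\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Orb}{\mathcal{O}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\pen}{\mathbf{pen}}
\DeclareMathOperator{\crit}{\mathbf{crit}}
\DeclareMathOperator{\KL}{\mathbf{KL}}
\DeclareMathOperator{\VI}{\mathbf{VI}}
\DeclareMathOperator{\err}{\mathbf{err}}
\DeclareMathOperator{\Ent}{Ent}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\title{Clustering is as easy as classification\\ in latent class models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article compares clustering with supervised classification for data whose variables are independent within each class. Suppose that some supervised method, of any kind, classifies well when it is given the labels of a fraction $\theta$ of the sample and a random fraction $\tau$ of the variables. If $\theta+\tau<1$, a penalized criterion is shown to cluster the unlabeled sample almost as well, without knowing the number of classes. The result is a non-asymptotic oracle inequality with explicit constants. It assumes neither identifiability nor separation, and the number of parameters of the model does not appear in it. The condition is sharp: if $\theta+\tau>1$, no procedure satisfies such an inequality. As an application, the minimax misclassification exponent of binary latent class models with unrestricted frequencies is determined up to constants. With a fixed number of classes, $L$ variables and $n$ individuals, the critical separation is $1+(L/n)^{3/4}$, where Gaussian mixtures would suggest $1+(L/n)^{1/2}$. Guarantees with variable selection and for exact recovery are also obtained.
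\end{abstract}

\section{Introduction}

This article studies how accurately $n$ individuals, each described by $L$ categorical variables, can be assigned to an unknown number $K$ of sub-populations. The reference model is the latent class model, in which the variables are independent within each sub-population. It is a standard model for questionnaires and for multilocus genotypes.

\citet{BT} select $K$ and a set $S$ of clustering variables by penalized maximum likelihood, and prove an oracle inequality for the Hellinger risk. They point out two limits of their theorem. First, it concerns the density of the observations and does not readily say anything about the clusters. Second, it is informative only when $n$ exceeds the number of parameters, although their chicken genotypes are clustered well in the opposite regime. Better density estimators (see \citealp{Tang} for recent work) remove neither limit. The density does not always determine the classes, and the classes can often be recovered from samples far too small to estimate the density.

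We therefore use a different oracle: a statistician who is given labels. This oracle may apply any learning method, but it is trained on $\theta n$ individuals and sees each variable with probability at most $\tau$. Our main result states that, when $\theta+\tau<1$, the clustering risk achievable with no labels is at most an explicit multiple of the oracle's risk, plus a remainder of order $K^2\ln n/n$. We also prove that the boundary $\theta+\tau=1$ cannot be moved. Bounding a clustering risk is thereby reduced to analyzing a classifier, which is usually elementary.

Earlier misclassification bounds treat one model at a time. For Gaussian mixtures, \citet{Ndaoud} showed that the supervised error exponent is attained without labels when $K=2$. The separation needed for general $K$ was found by \citet{Banks} and \citet{EGV}. Binary latent class models were studied by \citet{Najafi} and \citet{LyuGu}, under conditions on the frequencies or on their differences. \citet{GKN} compare the Bayes risks of clustering and of classification, and \citet{AMR} give conditions for identifiability.

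Several ideas used below have a history. In co-training, agreement between two conditionally independent views replaces labels \citep{BM,DLM,BB}. This is the closest earlier theory. Its bounds control the agreement uniformly over a class of classifiers, and so need an unlabeled sample larger than the complexity of that class. For a known distribution, the underlying principle is an entropy inequality from the theory of common information \citep[see][]{MMRV,WL}. Judging a partition by its predictability was proposed by \citet{TW}, and with the variables or the representations also split by \citet{FuPerry} and \citet{GB}. Rewarding the entropy of the labels goes back to \citet{Bridle}. To our knowledge, the finite-sample reduction for arbitrary learners, its threshold $\theta+\tau=1$, and the minimax clustering exponent are new.

Section~\ref{sec:models} sets out the framework and the criterion. Section~\ref{sec:main} states the general results and proves the oracle inequality. Section~\ref{sec:appli} applies them to multinomial mixtures. The remaining proofs are in the Appendices.

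\section{Models and methods}\label{sec:models}

\subsection{Framework}

Write $[K]=\{1,\dots,K\}$. Let $(Z_i,X_i)$, $1\le i\le n$, be independent copies of a pair $(Z,X)$ with law $P_0$. Here $Z\in[K]$ is the class and $X=(X^1,\dots,X^L)$, with $X^l\in[A_l]$. Only the $X_i$ are observed, and $K$ is unknown. Let
\[
\pi_k=P_0(Z=k),\qquad \alpha_{k,l,a}=P_0(X^l=a\mid Z=k),\qquad N=n\min_k\pi_k,
\]
and
\[
P^*(k,x)=\pi_k\prod_{l=1}^L\alpha_{k,l,x^l}.
\]
We call $P_0$ a \emph{latent class model} when $P_0=P^*$. In general, the Kullback--Leibler divergence $\KL(P_0,P^*)$ measures the dependence that remains within the classes. A variable is a \emph{clustering variable} if its frequencies are not the same in all classes.

Diploid genotypes under Hardy--Weinberg and linkage equilibrium, the second case of \citet{BT}, belong to this framework. Ordering the two alleles of each locus at random turns $L$ loci into $2L$ conditionally independent variables.

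A clustering procedure returns a labeling $z=(z_1,\dots,z_n)$, to be compared with $\Z=(Z_1,\dots,Z_n)$. The \emph{table} of $z$ has entries $n_{kj}=\#\{i:Z_i=k,\ z_i=j\}$ and margins $n_{k\cdot}$ and $n_{\cdot j}$. We use the unnormalized empirical entropies
\[
H(z)=\sum_j n_{\cdot j}\ln\frac{n}{n_{\cdot j}},\qquad
H(z|\Z)=\sum_{k,j}n_{kj}\ln\frac{n_{k\cdot}}{n_{kj}},\qquad
H(\Z|z)=\sum_{k,j}n_{kj}\ln\frac{n_{\cdot j}}{n_{kj}}.
\]
They satisfy
\begin{equation}\label{eq:chain}
H(z)-H(\Z)=H(z|\Z)-H(\Z|z).
\end{equation}

Two losses are considered. The first is the variation of information \citep{Meila},
\[
\VI(z)=\frac1n\big(H(z|\Z)+H(\Z|z)\big),
\]
which is a distance between partitions. The second is the proportion $\err(z)$ of misclassified individuals under the best one-to-one matching of some clusters with some classes. The members of an unmatched cluster count as misclassified. The cells with $n_{kj}>\frac12\max(n_{k\cdot},n_{\cdot j})$ are called \emph{dominant}. They form a matching, and every other cell contributes at least $n_{kj}\ln2$ to $n\VI(z)$. Hence
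\begin{equation}\label{eq:errVI}
\err(z)\le\frac1n\sum_{(k,j)\text{ not dominant}}n_{kj}\le\frac{\VI(z)}{\ln2}.
\end{equation}

\subsection{Supervised learners}

Fix an integer $1\le t<n$ and let $\theta=t/n$. Fix also $\tau\in(0,1)$ and a probability $\mu$ on the subsets $B$ of $[L]$, called \emph{views}, such that
\[
\mu\{B:l\in B\}\le\tau\qquad\text{for every }l.
\]
For instance, each variable may be kept independently with probability $\tau$. We write $x^B=(x^l)_{l\in B}$.

A \emph{learner} $m$ with $K_m$ labels is any map that receives a view $B$, a list of $t$ labeled examples restricted to $B$, and a new observation $x^B$. It returns a probability $q_m(\cdot\mid x^B;\text{examples})$ on $[K_m]$. When $K_m=K$, its risk is
\[
R_m=\E\Big[-\ln q_m\big(Z_{t+1}\mid X_{t+1}^B;\,(X_h^B,Z_h)_{h\le t}\big)\Big],
\]
where $B$ has law $\mu$ and is independent of the data.

A possibly randomized classifier is a special case, in which $q$ is the law of the predicted label. If its error probability is $\ell$, convexity of $-\ln$ shows that the smoothed learner $(1-\eta)q+\eta/K$ has risk at most $2\eta+\ell\ln(K/\eta)$ for $\eta\le1/2$. We let $\eta$ range over
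\[
\mathcal{G}_n=\{2^{-i}:1\le i\le\lceil2\log_2n\rceil\}.
\]
The largest $\eta\in\mathcal{G}_n$ not exceeding $\max(\ell,n^{-2})$ is at least $\ell/2$, so it gives a risk
\begin{equation}\label{eq:smooth}
R\le\ell\ln(2e^2K/\ell)+2n^{-2}.
\end{equation}

\subsection{Selection of a partition through penalization}

Any labeling $z\in[K_m]^n$ can be treated as if it were the truth, and the learner $m$ can then be cross-validated on it. Let $\operatorname{ave}_T$ denote the average over all ordered $t$-tuples $T$ of distinct individuals. We define the contrasts
\[
\gamma_{m,B}(z)=\operatorname{ave}_T\sum_{i\notin T}-\ln q_m\big(z_i\mid X_i^B;\,(X_h^B,z_h)_{h\in T}\big),
\qquad
\gamma_m(z)=\sum_B\mu(B)\,\gamma_{m,B}(z).
\]
They take values in $[0,\infty]$, and $\E[\gamma_m(\Z)]=(n-t)R_m$ when $K_m=K$.

Let $\mathcal{C}$ be an at most countable collection of learners, with weights $x_m$ such that $\sum_{m\in\mathcal{C}}e^{-x_m}\le1$. Assume that
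\[
\eps=1-\theta-\tau>0.
\]
The selected pair $(\widehat m,\widehat z)$ minimizes, over $m\in\mathcal{C}$ and $z\in[K_m]^n$, the criterion
\begin{equation}\label{eq:crit}
\crit(m,z)=\gamma_m(z)-\frac{\eps}{2}H(z)+\pen(m),
\qquad
\pen(m)=K_m^2\ln(n+1)+x_m.
\end{equation}
The first term discourages splitting a class, and the second discourages merging two classes. A minimizer exists because $H$ is bounded and $\pen$ has finite sublevel sets.

\section{Non-asymptotic risk bounds for the new criterion}\label{sec:main}

\subsection{Main result}

Our main result bounds the risk of the selected partition by the risk of the best supervised learner in the collection.

\begin{thm}\label{thm:main}
Assume $\eps=1-\theta-\tau>0$. For every $K$ and every law $P_0$,
\[
\E\big[\VI(\widehat z)\big]\le\frac2\eps\left(\inf_{m\in\mathcal{C}:\,K_m=K}\Big\{(1-\theta)R_m+\frac{x_m}n\Big\}+\KL(P_0,P^*)+\frac{2K^2\ln(n+1)}n\right).
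\]
\end{thm}

The condition $\theta+\tau<1$ cannot be weakened, whatever the procedure.

\begin{thm}\label{thm:sharp}
Let $\theta,\tau\in(0,1)$, with $\tau$ rational and $\theta+\tau>1$. There exist $K$, $L$, a law $\mu$ with $\mu\{B:l\in B\}=\tau$ for every $l$, and $c>0$, such that the following holds for all large $n$, with $t=\lfloor\theta n\rfloor$. There are a family of latent class models with $K$ equally likely classes, and one learner whose risk is at most $e^{-cn}$ on the whole family. Yet every clustering procedure $\widetilde z$ satisfies
\[
\E[\err(\widetilde z)]\ge\frac{\theta+\tau-1}2
\]
for some model of the family.
\end{thm}

For error probabilities, the comparison goes in both directions. Here and below, $c$ and $C$ denote positive absolute constants.

\begin{cor}\label{cor:equiv}
\textup{(i)} Let one classifier be given for each number of labels, and assume $\eps>0$. There is a clustering procedure such that, in every latent class model,
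\[
\E[\err(\widehat z)]\le\frac C\eps\left(\ell\ln\frac{eK}\ell+\frac{K^2\ln(n+1)}n\right).
\]
Here $\ell$ is the error probability of the classifier with $K$ labels, given $t$ examples and a view drawn from $\mu$.

\textup{(ii)} For every clustering procedure $\widetilde z$, there is a classifier that uses $n-1$ examples and all the variables, and whose error probability is at most $2\E[\err(\widetilde z)]+K/n$ for every $P_0$.
\end{cor}

Part (i) follows from Theorem~\ref{thm:main}, \eqref{eq:errVI} and \eqref{eq:smooth}, applied to the smoothed classifiers with $x_m=K_m+\ln|\mathcal{G}_n|$. Part (ii) and Theorem~\ref{thm:sharp} are proved in Appendix~\ref{app:lower}.

Some comments follow.
\begin{itemize}
\item Neither $L$ nor the $A_l$ appear in Theorem~\ref{thm:main}, and nothing is assumed about the complexity or the stability of the learners. A block of dependent variables, such as a chromosome, can therefore be treated as one variable.

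\item Some variables must be hidden from the oracle. Let $X^1$ and $X^2$ be independent fair bits. Then $Z=X^1$ and $Z=X^2$ define two latent class models with the same observations and zero Bayes risk. By the triangle inequality, any procedure has $\E[\VI]\ge\ln2-o(1)$ in one of them. If each variable is kept with probability $\tau$, a single learner has risk $(1-\tau)\ln2+o(1)$ in both. The leading constant of Theorem~\ref{thm:main} is thus optimal within a factor that tends to $2$ as $\theta\to0$.

\item The proof also validates partitions found by other means. In a latent class model, with probability at least $1-e^{-u}$,
\[
\eps H(z|\Z)\le\gamma_m(z)+\pen(m)+K^2\ln(n+1)+u
\]
simultaneously for all $m$ and $z$; see \eqref{eq:Xi}. This applies to the output of an EM algorithm run on the same data. A small cross-validated loss certifies that its clusters do not substantially split the true classes.
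\end{itemize}

When no class is small, the remainder in Theorem~\ref{thm:main} does not prevent exact recovery. A learner is called \emph{equivariant} if renaming the labels of the examples renames its output in the same way.

\begin{thm}\label{thm:exact}
Assume $\eps>0$. Suppose that $\mathcal{C}$ consists of $M$ equivariant learners for each number of labels, with $x_m=K_m+\ln M$. In every latent class model such that $\eps N\ge64\big(K^2\ln(n+1)+\ln M\big)$,
\[
P\big(\widehat z\text{ and }\Z\text{ define different partitions}\big)\le n\min_{m:\,K_m=K}R_m+C_\eps MK^2N^{-\eps/2},
\]
where $C_\eps$ depends only on a positive lower bound for $\eps$.
\end{thm}

The proof is given in Appendix~\ref{app:exact}.

\subsection{A general tool}

Conditional independence is used through the following generalization of H\"older's inequality.

\begin{lem}[\citealp{Finner}]\label{lem:finner}
Let $Y^1,\dots,Y^L$ be independent random elements. For each $B\subset[L]$, let $f_B$ be a nonnegative integrable function of $(Y^l)_{l\in B}$, and let $c_B\ge0$. If $\sum_{B\ni l}c_B\le1$ for every $l$, then
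\[
\E\prod_Bf_B^{c_B}\le\prod_B(\E f_B)^{c_B}.
\]
\end{lem}

Fix $\Z$, a learner $m$, and a $K\times K_m$ table $\nu=(n_{kj})$ whose row sums are the class sizes. Let $\Orb_\nu$ be the set of labelings with table $\nu$. It is an orbit for the permutations of individuals within the classes. The quantities $H(z|\Z)$ and $\VI(z)$ are constant on $\Orb_\nu$, with values denoted by $H_\nu$ and $\VI_\nu$.

Let $\rho_\nu=H_\nu-\ln|\Orb_\nu|$. Since $|\Orb_\nu|=\prod_k\big(n_{k\cdot}!/\prod_jn_{kj}!\big)$, the usual bounds on multinomial coefficients \citep[Theorem~11.1.3]{CT} give
\begin{equation}\label{eq:types}
0\le\rho_\nu\le KK_m\ln(n+1).
\end{equation}

The next proposition says that no labeling that splits the classes can be easy to predict, even if it is chosen after seeing the data.

\begin{prop}\label{prop:key}
Let $U_{m,\nu}=\eps H_\nu-\min_{z\in\Orb_\nu}\gamma_m(z)$. In a latent class model,
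\[
\E\big[e^{U_{m,\nu}}\,\big|\,\Z\big]\le e^{\rho_\nu}.
\]
\end{prop}

\begin{proof}
All expectations are conditional on $\Z$.

\emph{Step 1: few labelings are predictable from a given view.} Let $r(j|k)=n_{kj}/n_{k\cdot}$ for the nonempty classes. Fix the observations, a view $B$ and a tuple $T$. For $z\in[K_m]^n$, set
\[
w_T(z)=\prod_{i\in T}r(z_i|Z_i)\ \prod_{i\notin T}q_m\big(z_i\mid X_i^B;\,(X_h^B,z_h)_{h\in T}\big).
\]
Summing first over $(z_i)_{i\notin T}$ and then over $(z_i)_{i\in T}$ shows that $w_T$ is a probability on $[K_m]^n$.

If $z\in\Orb_\nu$, then $-\sum_{i\le n}\ln r(z_i|Z_i)=H_\nu$. Each individual belongs to a fraction $\theta$ of the tuples, so
\[
\operatorname{ave}_T\big(-\ln w_T(z)\big)=\theta H_\nu+\gamma_{m,B}(z).
\]
By Jensen's inequality, $e^{-\theta H_\nu-\gamma_{m,B}(z)}\le\operatorname{ave}_Tw_T(z)$. Summing over $z$ gives
\begin{equation}\label{eq:kraft}
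\sum_{z\in\Orb_\nu}e^{-\gamma_{m,B}(z)}\le e^{\theta H_\nu}.
\end{equation}

\emph{Step 2: a given labeling is unlikely to be one of them.} The contrast $\gamma_{m,B}$ is unchanged when the same permutation is applied to the observations and to the labeling. The law of the observations is unchanged by permutations within the classes. Hence all terms in \eqref{eq:kraft} have the same expectation, and for each $z\in\Orb_\nu$,
\[
\E\big[e^{-\gamma_{m,B}(z)}\big]\le e^{\theta H_\nu}/|\Orb_\nu|.
\]

\emph{Step 3: the views are combined.} The columns $Y^l=(X_i^l)_{i\le n}$ are independent given $\Z$, and $\gamma_{m,B}(z)$ depends only on the columns in $B$. We apply Lemma~\ref{lem:finner} with $c_B=\mu(B)/\tau$ and obtain
\[
\E\big[e^{-\gamma_m(z)/\tau}\big]\le\big(e^{\theta H_\nu}/|\Orb_\nu|\big)^{1/\tau}.
\]
Since $u\mapsto u^\tau$ is increasing and concave,
\[
\E\Big[\max_{z\in\Orb_\nu}e^{-\gamma_m(z)}\Big]
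\le\Big(\sum_{z\in\Orb_\nu}\E\big[e^{-\gamma_m(z)/\tau}\big]\Big)^{\tau}
\le|\Orb_\nu|^{\tau-1}e^{\theta H_\nu}
=e^{-\eps H_\nu+(1-\tau)\rho_\nu}.
\]
The result follows because $\rho_\nu\ge0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Fix $m\in\mathcal{C}$ with $K_m=K$ and $R_m<\infty$, and let $\widehat\nu$ be the table of $\widehat z$. By \eqref{eq:chain} and the definition of $U_{m,\nu}$,
\begin{align*}
\frac\eps2\,n\VI(\widehat z)&=\eps H(\widehat z|\Z)-\frac\eps2H(\widehat z)+\frac\eps2H(\Z)\\
&\le U_{\widehat m,\widehat\nu}-\pen(\widehat m)+\crit(\widehat m,\widehat z)+\frac\eps2H(\Z).
\end{align*}
Since $\crit(\widehat m,\widehat z)\le\crit(m,\Z)$, we get
\begin{equation}\label{eq:basic}
\frac\eps2\,n\VI(\widehat z)\le U_{\widehat m,\widehat\nu}-\pen(\widehat m)+\gamma_m(\Z)+\pen(m).
\end{equation}

Let $\Xi=\sup_{m',\nu}\{U_{m',\nu}-\pen(m')\}$, which is a function of the labeled sample. Let $\E^*$ denote the expectation when this sample is drawn from $P^*$. Given $\Z$ and $m'$, there are at most $(n+1)^{KK_{m'}}$ tables. Together with \eqref{eq:types}, this gives
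\begin{equation}\label{eq:sum}
\sum_{m',\nu}e^{\rho_\nu-\pen(m')}\le\sum_{m'}(n+1)^{2KK_{m'}-K_{m'}^2}\,e^{-x_{m'}}\le(n+1)^{K^2}.
\end{equation}
By Proposition~\ref{prop:key},
\begin{equation}\label{eq:Xi}
\E^*\big[e^{\Xi}\big]\le(n+1)^{K^2}.
\end{equation}
The variational inequality for the Kullback--Leibler divergence transfers this bound to $P_0$:
\[
\E[\Xi]\le n\KL(P_0,P^*)+\ln\E^*\big[e^\Xi\big]\le n\KL(P_0,P^*)+K^2\ln(n+1).
\]
It remains to take expectations in \eqref{eq:basic}, using $\E[\gamma_m(\Z)]=n(1-\theta)R_m$ and $\pen(m)=K^2\ln(n+1)+x_m$. \qed

\section{Application to multinomial mixtures}\label{sec:appli}

In this section $P_0$ is a latent class model. No lower bound is placed on the frequencies $\alpha_{k,l,a}$.

\subsection{Selection of the number of classes and of the variables}

We first obtain a counterpart, for the clusters themselves, of the density oracle inequality of \citet{BT}. For $K'\ge1$ and $S\subset[L]$, the learner $(K',S)$ estimates the proportions and the frequencies by adding one to every count. It returns the resulting posterior probabilities given $x^{S\cap B}$. We take
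\[
x_{(K',S)}=K'+1+2\ln\binom L{|S|},
\]
which is allowed because $\sum_s\binom Ls^{-1}\le3$. With $\Ent$ denoting Shannon entropy, let
\[
\mathcal{H}_S=\sum_B\mu(B)\Ent\big(Z\mid X^{S\cap B}\big),\qquad D_S=K-1+K\sum_{l\in S}(A_l-1).
\]
Thus $\mathcal{H}_S$ is the logarithmic Bayes risk for the variables of $S$ that are in view.

\begin{cor}\label{cor:KS}
For this collection and $\eps>0$,
\[
\E\big[\VI(\widehat z)\big]\le\frac2\eps\inf_{S\subset[L]}\left\{\mathcal{H}_S+\frac{D_S}{\theta n}+\frac{2\ln\binom L{|S|}+4K^2\ln(n+1)}n\right\}.
\]
\end{cor}

\begin{proof}
A binomial variable $V$ with parameters $v$ and $p>0$ satisfies
\begin{equation}\label{eq:binom}
\E\Big[\frac1{1+V}\Big]\le\frac1{(v+1)p}.
\end{equation}
By Jensen's inequality, the add-one estimator based on $v$ observations and $A$ categories therefore has Kullback--Leibler risk at most $\ln\frac{v+A}{v+1}\le\frac{A-1}{v+1}$. We apply this to $\pi$ and, conditionally on the labels, to each $\alpha_{k,l,\cdot}$. Applying \eqref{eq:binom} again to the class sizes shows that the estimated law of $(Z,X^{S\cap B})$ has risk at most $D_S/(t+1)$. By the chain rule, the same bound holds for the conditional law of $Z$. Hence $R_{(K,S)}\le\mathcal{H}_S+D_S/(t+1)$, and Theorem~\ref{thm:main} applies.
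\end{proof}

The dimension $D_S$ carries no logarithmic factor. The variables outside $S$ enter only through $\ln\binom L{|S|}$, so $L$ may be much larger than $n$.

\subsection{More parameters than individuals}

Clustering remains possible when the parameters of the clustering variables outnumber the individuals. For $K\ge2$, define the separation
\[
\Delta=\min_{j\ne k}\sum_{l=1}^L\sum_{a=1}^{A_l}\frac{(\alpha_{j,l,a}-\alpha_{k,l,a})^2}{\alpha_{j,l,a}+\alpha_{k,l,a}},
\]
with $0/0=0$. The inner sum is within a factor $2$ of the squared Hellinger distance. For a binary variable, it is twice the fixation index $F_{st}$ of the two classes. Let
\[
\Lambda=\frac1N\sum_{l=1}^LA_l,\qquad\Psi=\min\Big(\Delta,\ \frac{\Delta^4}{\Lambda^3}\Big).
\]
For balanced classes, $\Lambda$ is of the order of the number of parameters per individual.

\begin{thm}\label{thm:upper}
Let $n\ge3$. There is a choice of $t$, $\mu$ and $\mathcal{C}$, depending only on $n$ and $(A_l)_{l\le L}$, such that the following holds in every latent class model with $K\ge2$.
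\begin{enumerate}
\item[\textup{(a)}] If $N\ge C\ln n$ and $\Psi\ge C\ln K$, then
\[
\E[\err(\widehat z)]\le e^{-c\Psi}+\frac{CK^2\ln n}n.
\]
\item[\textup{(b)}] If $N\ge(K\ln n)^C$ and $\Psi\ge C\ln n$, then $\widehat z$ is the true partition with probability at least $1-N^{-1/7}$.
\item[\textup{(c)}] If there are $s$ clustering variables and $N\Delta\ge Cs\big(\max_lA_l+\ln(eL/s)\big)$, then \textup{(a)} and \textup{(b)} hold with $\Delta$ in place of $\Psi$.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:lower}
Let $K\ge2$, $n\ge2K$, $\Delta>0$ and $L\ge C(\Delta+\ln K)$. Let all variables be binary, and define $\Psi$ with $N=n/K$. For every clustering procedure $\widetilde z$, there is a latent class model with $K$ equally likely classes and separation at least $\Delta$ in which
\[
\E[\err(\widetilde z)]\ge\frac{e^{-C\Psi}}{16K}-\frac K{2n}.
\]
\end{thm}

Both theorems are proved in Appendix~\ref{app:rates}. They identify $\Psi$ as the minimax exponent for binary variables, up to constants and to the remainder terms. In particular, for fixed $K$, equal proportions, and $L$ as in Theorem~\ref{thm:lower}, the minimax misclassification rate tends to zero as $n\to\infty$ if and only if
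\[
\frac{\Delta}{1+(L/n)^{3/4}}\longrightarrow\infty.
\]

For Gaussian mixtures the corresponding power is $1/2$ \citep{Ndaoud}. That power matches the threshold $F_{st}\approx(nL)^{-1/2}$ proposed by \citet{PPR} for detecting population structure. When frequencies are unrestricted and $L\gg n$, the worst-case threshold for the average per-locus $F_{st}$ is instead $n^{-3/4}L^{-1/4}$. The difference comes from rare categories, whose signal can be hidden by uninformative categories of frequency about $1/N$. The same mechanism is known in two-sample testing \citep{CDVV,CDKS}, and our lower bound adapts the construction used there.

\section{Conclusion}

Under conditional independence, the labels of a training sample can be replaced by spare individuals and spare variables. The exchange is possible when $\theta+\tau<1$, and is impossible in general when $\theta+\tau>1$. It gives an oracle inequality for the clusters, with selection of $K$ and of the variables, and the minimax exponent in the regime where the density cannot be estimated.

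These results are statistical. Minimizing \eqref{eq:crit} exactly is a search over all labelings, and we claim no efficient algorithm. Evidence of computational gaps in Gaussian clustering \citep{EGV,CV} suggests that none exists in general. The remainder makes Theorem~\ref{thm:main} useful only when $n\gg K^2\ln n$. The best dependence on $K$, the boundary case $\theta+\tau=1$, and the constants in the minimax exponent are left open.

\appendix

\section{Exact recovery}\label{app:exact}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $m$ minimize $R_m$ among the learners with $K$ labels. By Markov's inequality, $\gamma_m(\Z)\le1$ except with probability $nR_m$. By Chernoff's bound, all classes have at least $N/2$ members except with probability $Ke^{-N/8}$. We condition on a value of $\Z$ with this second property.

Suppose that $\gamma_m(\Z)\le1$ and that $\widehat z$ is not the true partition. By \eqref{eq:basic}, some pair $(m',\nu)$ with $\VI_\nu>0$ satisfies
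\[
U_{m',\nu}\ge\frac\eps2\,n\VI_\nu+\pen(m')-\pen(m)-1.
\]
By Proposition~\ref{prop:key}, for a given pair this event has probability at most
\begin{equation}\label{eq:one}
\exp\Big(1+\rho_\nu-\frac\eps2\,n\VI_\nu+\pen(m)-\pen(m')\Big).
\end{equation}

\emph{Tables with $n\VI_\nu\ge N/4$.} By \eqref{eq:sum} and the assumption on $N$, the sum of \eqref{eq:one} over these pairs is at most
\[
\exp\big(1+2K^2\ln(n+1)+K+\ln M-\eps N/8\big)\le e^{-\eps N/16}.
\]

\emph{Tables with $0<n\VI_\nu<N/4$.} By \eqref{eq:errVI}, fewer than $N/2$ individuals lie outside the dominant cells. Every row therefore contains a dominant cell, and $K_{m'}\ge K$. By equivariance, $U_{m',\nu}$ does not change when the columns of $\nu$ are permuted. It is thus enough to consider tables whose dominant cells are the diagonal ones. Such a table is determined by its off-diagonal entries, which satisfy $n_{kj}<n_{k\cdot}/2$ and are not all zero.

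Let $\sigma(a)=\ln(a!\,e^a/a^a)$, with $\sigma(0)=0$. This function is increasing, and $e^{\sigma(a)}\le e\sqrt a$ for $a\ge1$. Moreover,
\[
\rho_\nu=\sum_k\Big(\sum_j\sigma(n_{kj})-\sigma(n_{k\cdot})\Big)\le\sum_{j\ne k}\sigma(n_{kj}).
\]
Since $n\VI_\nu\ge H_\nu$, it follows that
\[
e^{\rho_\nu-\eps n\VI_\nu/2}\le\prod_{j\ne k:\ n_{kj}\ge1}e\sqrt{n_{kj}}\,\Big(\frac{n_{kj}}{n_{k\cdot}}\Big)^{\eps n_{kj}/2}.
\]
For $1\le a\le v/2$, we have $(a/v)^{\eps a/2}\le(a/v)^{\eps/2}\,2^{-\eps(a-1)/2}$. Consequently,
\[
\zeta:=\sup_{v\ge N/2}\ \sum_{1\le a\le v/2}e\sqrt a\,(a/v)^{\eps a/2}\le C_\eps N^{-\eps/2}.
\]
We may assume $K^2\zeta\le1$, since otherwise the theorem is trivial. Write $K_{m'}=K+i$, so that $\pen(m')-\pen(m)\ge i(1+\ln2)$. The sum of \eqref{eq:one} over the remaining pairs is at most
\[
eM\sum_{i\ge0}(2e)^{-i}\big[(1+\zeta)^{K(K+i)}-1\big]
\le eM\sum_{i\ge0}(2e)^{-i}K^2\zeta\,(1+i)e^{1+i}=4e^2MK^2\zeta.
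\]
The terms $Ke^{-N/8}$ and $e^{-\eps N/16}$ are absorbed by increasing $C_\eps$.
\end{proof}

\section{Limits of the comparison}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Write $\tau=b/L$ with integers $b$ and $L$, and let $\mu$ be uniform on the views of size $b$. Let $\F$ be a field of prime order $p\ge L$. The classes are the $K=p^b$ vectors of $\F^L$ obtained by evaluating a polynomial of degree less than $b$ at $L$ fixed distinct points. They are given equal probabilities. Any $b$ coordinates determine the class $Z=(Z^1,\dots,Z^L)$, and each coordinate is uniform on $\F$.

Choose $0<\theta'<\theta$ and let $r=\lfloor\theta'n\rfloor$. The family is indexed by nonzero vectors $w_1,\dots,w_L\in\F^r$. Given $Z$, the variables are independent, and $X^l$ is uniform on
\[
\{x\in\F^r:\langle w_l,x\rangle=Z^l\}.
\]
The marginal law of $X^l$ is uniform on $\F^r$, whatever $w_l$.

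\emph{Classification.} The $t$ training values of $X^l$ span $\F^r$ except with probability $p^{r-t}$. If they do so for every $l\in B$, the learner solves the linear equations for these $w_l$ and computes the class of the new individual exactly. If they do not, or if the equations have no solution, it returns the uniform distribution. Its risk is at most $b\,p^{r-t}\ln K$, which is exponentially small in $n$.

\emph{Clustering.} Draw the $w_l$ independently and uniformly among nonzero vectors. Let $Y^l$ be the $n\times r$ matrix with rows $X_i^l$, let $Y=(Y^l)_{l\le L}$, and let $\Z^l=(Z_i^l)_{i\le n}$. Given $\Z$, the $Y^l$ are independent, and the law of $Y^l$ depends only on $\Z^l$. The mutual informations therefore satisfy
\[
I(\Z;Y)\le\sum_lI(\Z^l;Y^l).
\]
The matrix $Y^l$ is uniform and independent of $w_l$, and $\Z^l=Y^lw_l$. It has rank $r$ except with probability $p^{r-n}$, and in that case $\Z^l$ is conditionally uniform on $p^r-1$ values. Hence $I(\Z^l;Y^l)\le n(1-\theta'+o(1))\ln p$. Since $L\ln p=(\ln K)/\tau$,
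\[
\Ent(\Z\mid Y)\ge n\ln K\,\Big(\frac{\theta'+\tau-1}\tau-o(1)\Big).
\]

On the other hand, given $\widetilde z$, the vector $\Z$ is determined by the best matching, the set of misclassified individuals, and their classes. Thus
\[
\Ent(\Z\mid Y)\le K\ln(n+1)+n\ln2+n\,\E[\err(\widetilde z)]\ln K.
\]
On average over the family, we obtain
\[
\E[\err(\widetilde z)]\ge\frac{\theta'+\tau-1}\tau-\frac{\ln2}{\ln K}-o(1).
\]
It suffices to take $\theta'$ close to $\theta$ and $p$ large.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:equiv}\,(ii)]
Shuffle the $n-1$ examples together with the new individual, and cluster them without their labels. Give the new individual the label of another member of its cluster, chosen uniformly, or any label if it is alone. By exchangeability, the error probability is the expected proportion of mistakes when each individual in turn plays the new one.

Consider a cluster with $g\ge1$ correctly classified members and $b$ misclassified members. If $g+b\ge2$, the former produce on average at most $gb/(g+b-1)\le b$ mistakes. At most $K$ clusters have $g=1$ and $b=0$. Adding one mistake for every misclassified individual gives at most $2n\err(\widetilde z)+K$ mistakes.
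\end{proof}

\section{Establishing the rates}\label{app:rates}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $t=\lfloor n/3\rfloor$ and keep each variable independently with probability $\tau=1/3$, so that $\eps\ge1/3$. We construct a randomized classifier for each number of labels and each screening level
\[
\lambda\in\{0\}\cup\{2^i:0\le i\le\log_2n\}.
\]

\emph{The classifier.} Let $v$ be the largest integer such that every label has at least $2v+1$ examples. If $v<1$, the prediction is uniform. Otherwise, we run the following test for each ordered pair of distinct labels $(j,k)$.

For each $l\in B$ and each $i\le2v$, draw an independent fair sign. Record variable $l$ of the $i$-th example of class $j$ if the sign is $+1$, and of class $k$ otherwise. Among the first $v$ records, let $v_a$ be the number equal to $a$, and let $\phi_l(a)$ be their average sign, with $\phi_l(a)=0$ if $v_a=0$. Define $v'_a$ and $\phi'_l(a)$ in the same way from the other $v$ records. The variable is \emph{retained} if $\lambda=0$ or if
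\[
G_l:=\sum_av'_a\,\phi'_l(a)^2\ge2A_l+4\lambda.
\]
Let $\chi_l$ indicate that $l$ is in $B$ and is retained. Let $V$ and $W$ be the $(2v+1)$-th examples of classes $j$ and $k$. For a new observation $x$, we say that $j$ beats $k$ if $\sum_l\chi_l\xi_l>0$, where
\[
\xi_l=\phi_l(x^l)-\tfrac12\phi_l(V^l)-\tfrac12\phi_l(W^l).
\]
The prediction is the label that beats all the others if there is exactly one, and is uniform otherwise. This classifier is equivariant.

\emph{One test.} Since $N\ge C\ln n$, Chernoff's bound gives $v\ge cN$ except with probability $n^{-2}$. We condition on such training labels and on the new individual being in class $j$. Fix $k\ne j$. For a variable $l$, write
\[
p_a=\frac{\alpha_{j,l,a}+\alpha_{k,l,a}}2,\qquad
\delta_a=\frac{\alpha_{j,l,a}-\alpha_{k,l,a}}{2p_a},\qquad
\Delta_l=2\sum_ap_a\delta_a^2,
\]
omitting the categories with $p_a=0$. Then $\sum_l\Delta_l\ge\Delta$.

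The records are independent with law $(p_a)$, and the sign of a record equal to $a$ has mean $\delta_a$. Let $w_a=P(v_a\ge1)$, so that $w_a\ge\frac12\min(1,vp_a)$. Conditioning on $v_a$ and using \eqref{eq:binom},
\[
\E[\phi_l(a)]=w_a\delta_a,\qquad\E[\phi_l(a)^2]\le w_a\delta_a^2+\frac2{vp_a}.
\]
It follows that $|\xi_l|\le2$ and
\[
\E[\xi_l]=J_l:=\sum_ap_aw_a\delta_a^2,\qquad
\E[\xi_l^2]\le6\sum_ap_a\E[\phi_l(a)^2]\le6J_l+\frac{12A_l}v.
\]
The products $\chi_l\xi_l$ are independent, and $\chi_l$ is independent of $\xi_l$. Bernstein's inequality gives
\begin{equation}\label{eq:bern}
P(j\text{ does not beat }k)\le\exp\Big(-\frac{cJ^2}{J+\Lambda'}\Big),
\qquad J=\sum_l\E[\chi_l]J_l,\quad\Lambda'=\frac1v\sum_l\E[\chi_l]A_l.
\end{equation}
The same bound holds for $P(k\text{ beats }j)$, because the mean of $\xi_l$ in that test is $-J_l$.

To bound $J$ from below, let $u_a=p_a\delta_a^2\le p_a$. Then
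\[
p_aw_a\delta_a^2\ge\tfrac12u_a\min(1,vu_a)\ge\frac{u_a^2}{2(u_a+1/v)}.
\]
For any set $F$ of variables, write $\Delta_F=\sum_{l\in F}\Delta_l$. The Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:CS}
\sum_{l\in F}J_l\ge\frac{\Delta_F^2}{8\big(\Delta_F+\sum_{l\in F}A_l/v\big)}.
\end{equation}

\emph{Without screening.} If $\lambda=0$, then $\E[\chi_l]=1/3$. Hence $\Lambda'\le C\Lambda$, and \eqref{eq:CS} gives $J\ge c\min(\Delta,\Delta^2/\Lambda)$. The exponent in \eqref{eq:bern} is at least $c\Psi$.

\emph{With screening.} Assume the condition in (c), and let $A=\max_lA_l$. Since $\Delta\le2s$, we have $\ln(eL/s)\le n/2$. The grid thus contains a level $\lambda$ between $\ln(eL/s)$ and $2\ln(eL/s)$.

If $l$ is not a clustering variable, the signs are independent of the records. Given the counts, the variables $\sqrt{v'_a}\,\phi'_l(a)$ are then independent and sub-Gaussian with variance factor $1$. Hence $\E[e^{G_l/4}]\le2^{A_l/2}$, and $l$ is retained with probability at most $e^{-\lambda}\le s/L$. It follows that $\Lambda'\le2sA/v\le C\Delta$.

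Let $F=\{l:\Delta_l\ge\Delta/(2s)\}$. This set has at most $s$ elements and satisfies $\Delta_F\ge\Delta/2$. For $l\in F$, the quantity $v\Delta_l$ exceeds $A+\lambda$ by as large a constant factor as we wish, provided the constant in (c) is large. By the triangle inequality,
\[
\sqrt{G_l}\ge\Big(\sum_av'_a\delta_a^2\Big)^{1/2}-\Big(\sum_av'_a\big(\phi'_l(a)-\delta_a\big)^2\Big)^{1/2}.
\]
The first sum has mean $v\Delta_l/2$ and variance at most its mean. The second sum has mean at most $A$. By the inequalities of Chebyshev and Markov, $l$ is retained with probability at least $1/2$. Then \eqref{eq:CS} gives $J\ge c\Delta$, and the exponent in \eqref{eq:bern} is at least $c\Delta$.

\emph{From classification to clustering.} Let $\Psi'=\Psi$ without screening, and $\Psi'=\Delta$ with screening. The error probability of the classifier is at most $2Ke^{-c\Psi'}+n^{-2}$. Let $\mathcal{C}$ consist of the smoothed classifiers for all $\lambda$ and all $\eta\in\mathcal{G}_n$. There are $M\le C\ln^2n$ of them for each number of labels, and we take $x_m=K_m+\ln M$. By \eqref{eq:smooth}, one of them satisfies
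\[
R_m\le2K(2+c\Psi')\,e^{-c\Psi'}+\frac{C\ln n}{n^2}.
\]
When $\Psi'\ge C\ln K$, Theorem~\ref{thm:main} and \eqref{eq:errVI} give the bound in (a), with a smaller constant $c$. When $\Psi'\ge C\ln n$ and $N\ge(K\ln n)^C$, Theorem~\ref{thm:exact} bounds the probability of missing the true partition by
\[
\frac{C'\ln n}n+C'K^2(\ln n)^2N^{-1/6},
\]
where $C'$ is absolute. This is at most $N^{-1/7}$ if $C$ is large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Corollary~\ref{cor:equiv}\,(ii), it suffices to bound from below the error probability of a classifier given $n-1$ examples and all the variables. Code the categories as $0$ and $1$. Let $\delta=4\Delta/L$ and $\beta=1/N$, which are both at most $1/2$.

We draw the frequencies of category $1$ at random, independently for each variable. In classes $1$ and $2$ they equal $(\delta,0)$, $(0,\delta)$ or $(\beta,\beta)$, each with probability $1/3$. In every other class the frequency is $1/2$ or $1$ with equal probabilities, independently. For each pair of classes, each variable contributes at least $\delta$ to the separation with probability at least $1/2$. By Hoeffding's inequality, the separation is at least $\Delta$ except with probability $K^2e^{-L/8}$.

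With probability at least $1/2$, the number $g$ of examples in classes $1$ and $2$ is at most $4N$. We condition on such training labels. Let $Q_1$ and $Q_2$ be the joint laws of one variable over these $g$ examples and the new individual, when the latter is in class $1$ or $2$ respectively. The other examples are independent of these data. Let $h^2=\sum(\sqrt{Q_1}-\sqrt{Q_2})^2$. We claim that
\begin{equation}\label{eq:hell}
h^2\le\min(2\delta,\ CN^3\delta^4).
\end{equation}

Let $F_1$, $F_2$ and $F_3$ be the laws of the training values $y\in\{0,1\}^g$ under the three choices of frequencies. For both values $x$ of the new observation,
\[
|Q_1-Q_2|(y,x)=\frac\delta3|F_1-F_2|(y),\qquad(Q_1+Q_2)(y,x)\ge\frac{2\beta}3F_3(y).
\]
The first relation gives $h^2\le\sum|Q_1-Q_2|\le2\delta$. It therefore remains to prove \eqref{eq:hell} when $N\delta\le1$.

If $y$ contains $u$ ones, then $F_3(y)\ge4^{-4}N^{-u}$. Moreover, $|F_1-F_2|(y)$ is at most $4N\delta$ if $u=0$, and at most $\delta^u$ if $u\ge1$. Therefore
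\[
h^2\le\sum_{y,x}\frac{(Q_1-Q_2)^2}{Q_1+Q_2}
\le\frac{4^4N\delta^2}3\Big(16N^2\delta^2+\sum_{u\ge1}\binom gu(N\delta^2)^u\Big)\le CN^3\delta^4.
\]
This proves \eqref{eq:hell}. Since $\Lambda=2L/N$, we have $Lh^2\le C\Psi$.

The variables are independent under the prior, and $h^2\le1$. The Hellinger affinity between the two hypotheses is thus $(1-h^2/2)^L\ge e^{-Lh^2}$. The two error probabilities of any test add up to at least half the square of this affinity. Averaged over the prior, the error probability of any classifier is then at least $e^{-C_1\Psi}/(4K)$, for an absolute constant $C_1$.

Finally, $\Psi\le\Delta$ and $L\ge C(\Delta+\ln K)$. If $C$ is large, the probability $K^2e^{-L/8}$ of an insufficient separation is at most half of this lower bound. Some model with separation at least $\Delta$ therefore has classification error at least $e^{-C_1\Psi}/(8K)$, and Corollary~\ref{cor:equiv}\,(ii) concludes the proof.
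\end{proof}

\end{document}
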